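# On the connectedness of efficient vector-valued equilibria under generalized monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the efficient (Pareto) solutions of a vector-valued equilibrium problem on a compact, convex, metrizable set. We assume that the bifunction is continuous, pseudomonotone and semistrictly quasiconvex in an order-theoretic sense, and that points indifferent to a solution are solutions. We prove that the solution set is nonempty, connected and acyclic in each of three cases: the feasible set is finite-dimensional; there are finitely many semistrictly quasiconvex criteria; or the bifunction is cone-convex and the cone admits a strictly positive functional. In the first case the ordering cone is arbitrary. Consequently every family, finite or not, of continuous semistrictly quasiconvex functions on a compact convex subset of $\mathbf R^n$ has a connected efficient set. An example shows that the assumption on indifferent points cannot be omitted. For finitely many strictly pseudomonotone operators, we obtain connectedness under hemicontinuity alone.

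## 1. The efficient equilibrium problem

We use the following data throughout:

- $X$ and $Z$ are real Hausdorff locally convex spaces;
- $K\subseteq X$ is nonempty, convex, compact and metrizable;
- $P\subseteq Z$ is a closed convex cone, which may contain lines and may have empty interior.

We write $z\succeq0$ for $z\in P$ and $z\preceq0$ for $z\in-P$. The cone of continuous linear functionals that are nonnegative on $P$ is denoted by $P^*$. Given $F:K\times K\to Z$, we look for $x^*$ with

$$(1)\qquad x^*\in K,\qquad F(x^*,y)\preceq0\ \Longrightarrow\ F(x^*,y)\succeq0,\quad\forall y\in K.$$

The solutions are called *efficient*, and $E$ denotes the set of them. For pointed $P$, (1) says that $F(x^*,y)\notin-P\setminus\{0\}$ for all $y$. The problem lies between the two treated by Oettli [9], which require $F(x^*,y)\notin-\operatorname{int}P$ and $F(x^*,y)\succeq0$, respectively. Our question is whether $E$ is connected. One difficulty is that $E$ need not be closed, even for continuous data.

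There are two lines of earlier work. The first concerns optimization, where $F(x,y)=\varphi(y)-\varphi(x)$. For continuous semistrictly quasiconvex objectives, connectedness was proved by Schaible [10] for two objectives, by Daniilidis, Hadjisavvas and Schaible [4] for three, and by Benoist [1] for any finite number. Benoist [2] also obtained contractibility of the efficient frontier. These results rest on a transitive order with finitely many coordinates.

The second line concerns variational inequalities and equilibrium problems; see [8], [5], [6], [13]. There one assumes monotonicity and joins the convex solution sets of the scalar problems $\langle\lambda,F\rangle$. The pseudomonotone version in [14], which deals with weak solutions, likewise places its hypothesis on the scalarizations. Pseudomonotonicity of $F$ in the sense of [9] does not pass to weighted sums, and neither does quasiconvexity. So this method is not available under sign conditions of the kind used in [9].

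We start instead from Corollary 2 of [9]. It assumes that the sets

$$(2)\qquad W(x):=\{y\in K\mid F(x,y)\not\succeq0\}$$

are convex, which usually fails even for affine $F(x,\cdot)$. However, the condition derived in Remark 3 of [9] makes $W(x)$ star-shaped whenever $x\notin E$. We show that, for this reason, a compact set of inefficient points cannot separate $E$.

A *polytope* is the convex hull of finitely many points of the convex set under consideration. A set is *star-shaped* if it contains a point, called a centre, together with the segments from that point to all its other points. Homology is singular homology with coefficients in an arbitrary fixed field. A space is *acyclic* if it is nonempty and has the Čech cohomology of a point with such coefficients. Acyclic spaces are connected.

## 2. Sets of better points that are not convex

We need three lemmas. The first is a variant, for star-shaped values, of a selection theorem of Uspenskij [12]. Its proof is the classical extension over skeleta. For a subset $\Omega$ of a product, $\Omega(a)$ denotes its section at $a$.

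**Lemma 1.** *Let $A\subseteq\mathbf R^n$ be compact, and let $Y$ be a convex subset of a Hausdorff locally convex space. Let $\Omega$ be open in $A\times Y$ with all sections $\Omega(a)$ star-shaped, and let $H\subseteq\Omega$ be compact. Then there is a continuous map $y$ from $A$ into a polytope in $Y$ such that $y(a)\in\Omega(a)$ for all $a$, and*

$$[z,y(a)]\subseteq\Omega(a),\qquad\forall(a,z)\in H.$$

*Proof.* Let

$$\Omega':=\{(a,y)\in\Omega\mid[z,y]\subseteq\Omega(a)\ \ \forall z\in H(a)\}.$$

This set is open, because $H\times[0,1]$ is compact. A centre $v(a)$ of $\Omega(a)$ belongs to $\Omega'(a)$. If $y\in\Omega'(a)$ and $z\in H(a)$, then the whole triangle $\operatorname{conv}\{v(a),y,z\}$ lies in $\Omega(a)$. Hence $v(a)$ is also a centre of $\Omega'(a)$. It suffices to find a continuous selection of $\Omega'$ with values in a polytope.

For $j=0,\dots,n$ we construct a finite family $\mathcal U_j$ of compact subsets of $A$ whose relative interiors cover $A$. To each member $U$ we attach a compact star-shaped set $R_U$, contained in a polytope, such that $U\times R_U\subseteq\Omega'$ and

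$$(3)\qquad U\in\mathcal U_{j-1},\ V\in\mathcal U_j,\ U\cap V\ne\emptyset\ \Longrightarrow\ R_U\subseteq R_V.$$

Fix $a\in A$. If $j=0$, let $R:=\{v(a)\}$. If $j>0$, let $R$ be the union of the segments from $v(a)$ to the points of those $R_U$ with $a\in U\in\mathcal U_{j-1}$. In both cases $R$ is a compact subset of $\Omega'(a)$. Choose a compact neighbourhood $V$ of $a$ in $A$ with $V\times R\subseteq\Omega'$, so small that it misses the members of $\mathcal U_{j-1}$ not containing $a$. Put $R_V:=R$. Finitely many of these $V$ form $\mathcal U_j$.

Let $3\delta$ be smaller than a Lebesgue number of each of these covers. Triangulate $\mathbf R^n$ with mesh less than $\delta$, and consider the finite complex consisting of the simplices that meet $A$ and their faces. For each simplex $\sigma$ of this complex choose $U(\sigma)\in\mathcal U_{\dim\sigma}$ containing all points of $A$ within distance $\delta$ of $\sigma$. There is at least one such point.

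If $\tau$ is a facet of $\sigma$, then $U(\tau)$ meets $U(\sigma)$, so $R_{U(\tau)}\subseteq R_{U(\sigma)}$ by (3). The sets $R_U$ are contractible. By induction on the skeleta we therefore obtain a continuous map $y$ with $y(\sigma)\subseteq R_{U(\sigma)}$ for every $\sigma$. For $a\in A\cap\sigma$ we have $a\in U(\sigma)$, whence $y(a)\in\Omega'(a)$. □

If the sets are unions of finitely many convex pieces, no restriction on the dimension is needed. We apply Lemma 1 to the indices of the pieces.

**Lemma 2.** *Let $\Sigma\subseteq K$ be compact. For $x\in\Sigma$ let $W_1(x),\dots,W_m(x)$ be convex subsets of $K$. Put $W_I(x):=\bigcap_{i\in I}W_i(x)$ and $W_\emptyset(x):=K$. Assume, for every $x\in\Sigma$:*

(i) *if $W_I(x)\ne\emptyset$, then some point belongs to $W_I(x')$ for all $x'\in\Sigma$ near $x$;*

(ii) *there is an index $i$ such that, for all $I$, $W_I(x)\ne\emptyset$ implies $W_{I\cup\{i\}}(x)\ne\emptyset$.*

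*Let $C\subseteq K$ be compact, possibly empty, and let $s$ map $\Sigma\times C$ continuously into a polytope. Suppose that $\Sigma\times C$ has an open cover $G_1,\dots,G_m$ with $s(x,p)\in W_i(x)$ on $G_i$.*

*Then there are continuous maps $y$ on $\Sigma$ and $h$ on $\Sigma\times C\times[0,1]$, with values in a polytope, such that $h(x,p,0)=s(x,p)$, $h(x,p,1)=y(x)$, and both $y(x)$ and $h(x,p,t)$ belong to $\bigcup_iW_i(x)$.*

*Proof.* By (i) the sets $O_I:=\{x\in\Sigma\mid W_I(x)\ne\emptyset\}$ are open in $\Sigma$. Choose continuous functions $u_I\ge0$ on $\Sigma$ that are positive exactly on $O_I$. Put $u:=(u_I)_I$ and $A:=u(\Sigma)\subseteq\mathbf R^{2^m}$.

Let $B$ be the unit simplex of $\mathbf R^m$, with vertices $e_i$. For $\lambda\in B$ let $I(\lambda):=\{i\mid\lambda_i\ge1/m\}$. This set is nonempty, and $I(\lambda')\subseteq I(\lambda)$ for $\lambda'$ near $\lambda$. Since $O_I$ decreases as $I$ increases, the set

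$$\Omega:=\{(a,\lambda)\in A\times B\mid a_{I(\lambda)}>0\}$$

is open. For $\lambda'\in[\lambda,e_i]$ we have $I(\lambda')\subseteq I(\lambda)\cup\{i\}$. So by (ii) every section of $\Omega$ is star-shaped, with a vertex as centre.

Let $\ell:\Sigma\times C\to B$ be a partition of unity subordinate to the $G_i$. Then $s(x,p)\in W_{I(\ell(x,p))}(x)$. Hence the pairs $(u(x),\ell(x,p))$ form a compact subset of $\Omega$. Lemma 1 gives a continuous $\mu:A\to B$ such that $\mu(u(x))$ and all points

$$\ell_t(x,p):=(1-t)\ell(x,p)+t\mu(u(x)),\qquad0\le t\le1,$$

lie in $\Omega(u(x))$.

Let $D$ be the compact set of all pairs $(x,\mu(u(x)))$ and $(x,\ell_t(x,p))$. By (i), the convex sets $W_{I(\lambda)}(x)$ have a common point as $(x,\lambda)$ ranges over a small neighbourhood of any point of $D$. A finite partition of unity thus gives a continuous map $\eta$ from $D$ into a polytope with $\eta(x,\lambda)\in W_{I(\lambda)}(x)$.

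Put $y(x):=\eta(x,\mu(u(x)))$. Let $h$ first follow the segment from $s(x,p)$ to $\eta(x,\ell(x,p))$, which lies in $W_{I(\ell(x,p))}(x)$, and then the path $t\mapsto\eta(x,\ell_t(x,p))$. □

The third lemma turns such homotopies into information about $K\setminus\Sigma$. It uses Alexander duality in the following form (see [11], Chapter 6). Let $A\subseteq\mathbf R^n$ be a compact polyhedron and $c$ a reduced $q$-cycle in $\mathbf R^n\setminus A$. The linking number of an $(n-1-q)$-cycle $a$ of $A$ with $c$ is the image of $a\times c$ in $\widetilde H_{n-1}(\mathbf R^n\setminus\{0\})$ under $(w,p)\mapsto w-p$. If all these numbers vanish, then $c$ bounds in $\mathbf R^n\setminus A$.

**Lemma 3.** *Let $\Delta\subseteq K$ be a polytope, and let $\Sigma\subseteq K$ and $C\subseteq\Delta$ be compact. Suppose that $y:\Sigma\to\Delta$ and $h:\Sigma\times C\times[0,1]\to\Delta$ are continuous and satisfy*

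$$h(x,p,0)=p,\qquad h(x,p,1)=y(x),\qquad h(x,p,t)\ne x$$

*for all $x,p,t$. Then every reduced cycle in $C$ bounds in $K\setminus\Sigma$. In particular, any two points of $C$ are joined by a path in $K\setminus\Sigma$.*

*Proof.* Identify the affine hull of $\Delta$ with $\mathbf R^n$; the case $n=0$ is trivial. Let $r:\mathbf R^n\to\Delta$ be the nearest point map, let $Q$ be a cube with $\Delta\subseteq\operatorname{int}Q$, and put $A_0:=Q\cap r^{-1}(\Sigma)$.

By Tietze's theorem, $y\circ r$ extends from $A_0$ to a map $\tilde y:Q\to\Delta$. Likewise there is a continuous $\tilde h:Q\times C\times[0,1]\to\Delta$ that equals $h(r(w),p,t)$ for $w\in A_0$, equals $p$ for $t=0$, and equals $\tilde y(w)$ for $t=1$.

We have $\tilde h(w,p,t)\ne w$ for $w\in A_0\cup\partial Q$. Indeed, equality forces $w\in\Delta$. This is impossible on $\partial Q$, and on $A_0$ it gives $w=r(w)\in\Sigma$, contrary to the hypothesis. By compactness the inequality persists for $w$ in a compact polyhedral neighbourhood $A$ of $A_0\cup\partial Q$ in $Q$. In particular $A\cap C=\emptyset$.

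The maps $(w,p)\mapsto w-\tilde h(w,p,t)$ send $A\times C$ into $\mathbf R^n\setminus\{0\}$. They deform $w-p$ into a map that factors through the projection onto $A$. If $c$ is a reduced cycle in $C$, this projection annihilates the class of every $a\times c$. So all linking numbers vanish, and $c$ bounds in $\mathbf R^n\setminus A$.

Since $\partial Q\subseteq A$, the cycle $c$ already bounds in $Q\setminus A$. The map $r$ fixes $c$ and sends $Q\setminus A$ into $K\setminus\Sigma$. □

## 3. The vectorial results

**Theorem 1.** *Suppose that $F:K\times K\to Z$ has the following properties, for all $x,y,u\in K$:*

(i) $F(x,x)\succeq0$;

(ii) *$F$ is continuous;*

(iii) $\big(F(u,x)\preceq0,\ F(u,y)\not\succeq0\big)\Longrightarrow\big(F(u,\xi)\not\succeq0\ \ \forall\xi\in\,]x,y]\big)$;

(iv) $F(x,y)\succeq0\Longrightarrow F(y,x)\preceq0$;

(v) $\big(F(x,y)\succeq0,\ F(y,x)\succeq0,\ y\in E\big)\Longrightarrow x\in E$.

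*Suppose also that one of the following holds:*

(a) *$K$ is finite-dimensional;*

(b) *$Z=\mathbf R^m$, $P=\mathbf R^m_+$, and each component $f_i$ of $F$ satisfies* (iii) *for the usual order of $\mathbf R$;*

(c) *each $F(x,\cdot)$ is $P$-convex, and some $\mu\in P^*$ is positive on $P\setminus(-P)$.*

*Then $E$ is acyclic. In particular, it is nonempty and connected.*

*Proof.* Define $W$ by (2). Its graph is open, and $x\notin W(x)$. We claim that

$$(4)\qquad E\subseteq W(x),\qquad\forall x\in K\setminus E.$$

Let $p\in E$ and $F(x,p)\succeq0$. By (iv), $F(p,x)\preceq0$. Efficiency of $p$ gives $F(p,x)\succeq0$, and then $x\in E$ by (v). This proves (4).

For $x\notin E$ choose $v(x)\in W(x)$ with $F(x,v(x))\preceq0$. By (iii), $W(x)$ is star-shaped with centre $v(x)$.

Now let $\Sigma\subseteq K\setminus E$ be compact. In cases (a) and (c) the following holds.

> (5) For every compact $H\subseteq\{(x,z)\mid x\in\Sigma,\ z\in W(x)\}$ there is a continuous selection $y$ of $W$ on $\Sigma$, with values in a polytope, such that $[z,y(x)]\subseteq W(x)$ for all $(x,z)\in H$.

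In case (a) this is Lemma 1. In case (c), separation gives for each $(x,z)\in H$ some $\lambda\in P^*$ with $\langle\lambda,F(x,z)\rangle<0$. After adding a small positive multiple of $\mu$, we may assume that $\lambda$ is positive on $P\setminus(-P)$. By compactness, finitely many such functionals $\lambda_1,\dots,\lambda_k$ suffice for all of $H$; we include $\mu$ among them.

For $x\in\Sigma$ we have $\langle\lambda_j,F(x,v(x))\rangle<0$ for all $j$. Continuity, convexity and a finite partition of unity give a continuous map $y$ into a polytope with $\langle\lambda_j,F(x,y(x))\rangle<0$ for all $j$ and all $x\in\Sigma$. If $(x,z)\in H$, one of the convex functions $\langle\lambda_j,F(x,\cdot)\rangle$ is negative at both $z$ and $y(x)$, hence on $[z,y(x)]$. Thus (5) holds.

Next, let $C$ be a compact subset of a polytope with $C\subseteq W(x)$ for all $x\in\Sigma$. In all three cases there are maps $y$ and $h$ as in Lemma 3, with $y(x)\in W(x)$. In cases (a) and (c), take $H:=\Sigma\times C$ in (5) and let $h(x,p,t):=(1-t)p+ty(x)$.

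In case (b), apply Lemma 2 with

$$W_i(x):=\{z\in K\mid f_i(x,z)<0\},\qquad s(x,p):=p,\qquad G_i:=\{(x,p)\mid f_i(x,p)<0\}.$$

The sets $W_i(x)$ are convex by (b), and their union is $W(x)$. Hypothesis (i) of that lemma follows from continuity. For its hypothesis (ii), choose $i$ with $f_i(x,v(x))<0$. If $z\in W_I(x)$, then $]v(x),z]\subseteq W_I(x)$ by (b), and the points of this segment near $v(x)$ also belong to $W_i(x)$.

If $E$ were empty, we could take $\Sigma=K$ and $C=\emptyset$. Then $y$ would map a polytope continuously into itself without a fixed point, contrary to Brouwer's theorem. So $E\ne\emptyset$.

Finally, let $U\supseteq E$ be open in $K$. Put $\Sigma:=K\setminus U$ and

$$U':=\{p\in K\mid p\in W(x)\ \ \forall x\in\Sigma\}.$$

The set $U'$ is open, since $\Sigma$ is compact. By (4) and (i), $E\subseteq U'\subseteq U$. Any reduced cycle in $U'$ can be subdivided until each simplex lies in a convex subset of $U'$, and then straightened. It is therefore homologous in $U'$ to a cycle of affine simplices. The support $C$ of the latter lies in a polytope, so by Lemma 3 the cycle bounds in $U$.

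Since the coefficients form a field, restriction from $U$ to $U'$ is zero on reduced cohomology. The Čech cohomology of any subset of a metrizable space is the direct limit of that of its open neighbourhoods. For open subsets of $K$, which are locally contractible, Čech and singular cohomology agree ([11], Sections 6.6 and 6.9). Hence $E$ is acyclic. □

**Remark 1.** Conditions (i) and (iv) are those of Corollary 2 in [9], and (iii) is the condition obtained in Remark 3 there. Condition (iii) holds if $F(u,\cdot)$ is $P$-convex. It also holds if $P=\{z\mid\langle\lambda,z\rangle\ge0\ \forall\lambda\in\Lambda\}$, and the functions $\langle\lambda,F(u,\cdot)\rangle$, $\lambda\in\Lambda$, are continuous and semistrictly quasiconvex. Here $g$ is semistrictly quasiconvex if $g(y)<g(x)$ implies $g<g(x)$ on $]x,y[$. Continuous functions of this kind are quasiconvex.

Condition (v) is in the spirit of the pseudomonotonicity$_*$ of [3]. It is automatic for optimization problems, and it holds whenever

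$$(6)\qquad\big(F(x,y)\succeq0,\ F(y,x)\succeq0\big)\Longrightarrow x=y.$$

The argument can also be localized. Recall that a *quasicomponent* of a space is a class of points that cannot be separated from one another by sets that are both open and closed.

**Lemma 4.** *Assume* (i)–(v) *of Theorem 1, and either* (a) *or* (c). *Let $S\subseteq E$ be compact and convex, with $S\subseteq W(x)$ for all $x\in K\setminus S$. Then every open $U\supseteq S$ contains an open $V\supseteq S$ such that $V\cap E$ lies in one quasicomponent of $U\cap E$.*

*Proof.* All topological operations refer to $K$. Choose open sets $G',G$ with

$$S\subseteq G',\qquad\overline{G'}\subseteq G,\qquad\overline G\subseteq U.$$

The compact set $D:=\overline G\setminus G'$ misses $S$. So $S$ has a convex open neighbourhood $V\subseteq G'$ with $V\subseteq W(x)$ for all $x\in D$.

Suppose that $p_1,p_2\in V\cap E$ lie in different quasicomponents of $U\cap E$. Since $K$ is metrizable, there are disjoint open sets $U_1\ni p_1$ and $U_2\ni p_2$ covering $U\cap E$. The compact set $\Sigma_0:=\overline G\setminus(U_1\cup U_2)$ misses $E$. Let $y$ be given by (5) for $\Sigma_0$ and

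$$H:=\big(\Sigma_0\times\{p_1,p_2\}\big)\cup\big((\Sigma_0\cap D)\times[p_1,p_2]\big).$$

Choose a continuous $\theta:K\to[0,1]$ that equals $1$ on $\overline{G'}$ and $0$ on $\partial G$. On $\Sigma:=\Sigma_0\cup\partial G$ define a continuous map $y'$ by $y':=(1-\theta)p_1+\theta y$ on $\Sigma_0$ and $y':=p_1$ on $\partial G$.

For $x\in\Sigma$ both segments $[p_j,y'(x)]$ lie in $W(x)$. If $x\in G'$, this is because $y'(x)=y(x)$. If $x\in\Sigma_0\cap D$, they lie in the triangle $\operatorname{conv}\{p_1,p_2,y(x)\}\subseteq W(x)$. If $x\in\partial G$, they lie in $V$.

By Lemma 3 a path joins $p_1$ to $p_2$ in $K\setminus\Sigma$. This is impossible, since $K\setminus\Sigma$ is the disjoint union of the open sets $G\cap U_1$, $G\cap U_2$ and $K\setminus\overline G$. □

We use two facts from general topology. A space is locally connected if the quasicomponents of its open subsets are open. A connected, locally connected, completely metrizable space is arcwise connected and locally arcwise connected ([7], §50).

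**Theorem 2.** *Assume* (i)–(iv) *of Theorem 1, condition* (6)*, and either* (a) *or* (c). *Then $E$ is acyclic, arcwise connected and locally arcwise connected.*

*Proof.* Theorem 1 applies, since (6) implies (v). With (6), the proof of (4) shows that $p\in W(x)$ whenever $p\in E$ and $x\ne p$. Lemma 4 with $S=\{p\}$ now shows that $E$ is locally connected.

The set $K\setminus E$ is the projection of $\{F\preceq0\}\cap\{F\not\succeq0\}$. This is the intersection of a closed and an open subset of a compact metric space, so it is $\sigma$-compact. Thus $E$ is a $G_\delta$ set in $K$, and hence completely metrizable. □

For variational inequalities we take $F(x,y):=T(x)(y-x)$ and obtain the following.

**Corollary 1.** *Let $K\subseteq\mathbf R^n$, let $P$ be pointed, and let $T:K\to L(\mathbf R^n,Z)\cong Z^n$ be continuous. Suppose that, for distinct $x,y\in K$,*

$$T(x)(y-x)\in P\ \Longrightarrow\ T(y)(y-x)\in P\setminus\{0\}.$$

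*Then the set of $x\in K$ with $T(x)(y-x)\notin-P\setminus\{0\}$ for all $y\in K$ is nonempty, acyclic and arcwise connected.*

Nothing is assumed here about the scalar operators $\lambda\circ T$. For optimization problems the outcome is as follows.

**Corollary 2.** *Let $K\subseteq\mathbf R^n$, and let $\varphi=(\varphi_\alpha)_{\alpha\in\Lambda}$ be any family of continuous semistrictly quasiconvex functions on $K$. Then the set $E$ of Pareto minimizers is nonempty, connected and acyclic. The efficient frontier $\varphi(E)$ is arcwise connected in the product topology of $\mathbf R^\Lambda$.*

*Proof.* Take $Z:=\mathbf R^\Lambda$, $P:=\mathbf R^\Lambda_+$ and $F(x,y):=\varphi(y)-\varphi(x)$. The first assertion follows from Theorem 1(a) and Remark 1.

For $p\in E$ the fibre $S:=\varphi^{-1}(\varphi(p))$ equals $\{x\mid\varphi(x)\le\varphi(p)\}$. It is therefore compact and convex, and it satisfies the hypothesis of Lemma 4. By compactness, every neighbourhood of $S$ contains the preimage of a neighbourhood of $\varphi(p)$. Lemma 4 thus shows that the quasicomponents of open subsets of $\varphi(E)$ are open.

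The space $\varphi(K)$ is compact and metrizable, being a Hausdorff continuous image of $K$. The complement of $\varphi(E)$ in it is the $\sigma$-compact set $\varphi(K\setminus E)$. So $\varphi(E)$ is connected, locally connected and completely metrizable. □

**Remark 2.** For finite $\Lambda$, connectedness is Benoist's theorem [1], and [2] says more about the frontier than Corollary 2 does. What is new in Corollary 2 is that $\Lambda$ is arbitrary. Theorem 1(b) carries the connectedness theorem for finitely many criteria over to problems without transitivity. We do not know whether Theorem 1 remains true when none of (a), (b), (c) holds.

## 4. An example

Condition (v) cannot be omitted, even for two continuous pseudomonotone operators on a square. For monotone affine operators the following behaviour is impossible, by [13].

Let $K:=[-1,1]^2$, with points $x=(a,b)$. Put $D:=[-1,0]\times\{0\}$ and $k(a):=3-(a+\tfrac12)^2$. The function $k$ is positive and concave on $[-1,1]$. For $x\notin D$ let

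$$N(x):=\begin{cases}\big((2a+1)b,\ k(a)\big),&b>0,\\(-b,\ a),&b\le0.\end{cases}$$

Define

$$A_1x:=\operatorname{dist}(x,D)\,\frac{N(x)}{\|N(x)\|}\quad(x\notin D),\qquad A_1x:=0\quad(x\in D),\qquad A_2x:=(0,-1).$$

Both formulas for $N$ give the direction $(0,1)$ on $]0,1]\times\{0\}$, so $A_1$ is continuous.

We show that $\langle A_1x,y-x\rangle\ge0$ implies $\langle A_1y,y-x\rangle\ge0$. Write $y=(a',b')$ and $\psi(a,b):=b/k(a)$. If $b'>0$, the convex function $(a,b)\mapsto b-\psi(y)k(a)$ vanishes at $y$, and its gradient there is a positive multiple of $A_1y$. Hence

$$(7)\qquad b'>0,\ \ \psi(x)\le\psi(y)\ \Longrightarrow\ \langle A_1y,y-x\rangle\ge0.$$

There are three cases.

- Let $b>0$. The same convexity argument at $x$ shows that the premise forces $\psi(y)\ge\psi(x)>0$. So (7) applies.
- Let $b\le0<b'$. Then (7) applies directly.
- Let $b,b'\le0$. The conclusion is trivial for $y\in D$. Otherwise $\langle N(y),y-x\rangle=ab'-a'b$. For $x\in D$ this is nonnegative, and for $x\notin D$ it equals $\langle N(x),y-x\rangle$.

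Thus $F(x,y):=(\langle A_1x,y-x\rangle,\langle A_2x,y-x\rangle)$ satisfies (i)–(iv) for $P=\mathbf R^2_+$, as well as (a), (b) and (c).

We now determine $E$. The following feasible directions improve one criterion without worsening the other:

- $(0,1)$, if $b\le0$ and $a\le0$;
- $(-1,0)$, if $b<0$ and $a>0$;
- $(-2a-1,0)$, if $b>0$ and $a\ne-\frac12$.

At every remaining point $A_1x$ is a positive multiple of $-A_2x$, so the point is efficient. Therefore

$$E=\big(\{-\tfrac12\}\times\,]0,1]\big)\ \cup\ \big(]0,1]\times\{0\}\big).$$

Both $E$ and its closure are disconnected. Condition (v) fails for $x=(-\frac12,0)$ and $y=(1,0)$.

## 5. Extension to hemicontinuous operators

Continuity of $F$ is restrictive when $X$ carries a weak topology. For finitely many operators it can be replaced by continuity along segments, as in Theorem 1 of [9]. In this case we prove connectedness only.

An operator $A:K\to X^*$ is *hemicontinuous* if $t\mapsto\langle A(x+t(y-x)),y-x\rangle$ is continuous on $[0,1]$ for all $x,y\in K$. It is *strictly pseudomonotone* if, for $x\ne y$,

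$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle>0.$$

The next result covers, in particular, every weakly compact convex set in a separable Banach space, with connectedness understood in the weak topology.

**Theorem 3.** *Let $A_1,\dots,A_m:K\to X^*$ be hemicontinuous and strictly pseudomonotone. Let $P=\mathbf R^m_+$ and $F(x,y):=(\langle A_ix,y-x\rangle)_{i=1}^m$. Then $E$ is nonempty and connected.*

*Proof.* Put $W_i(x):=\{z\in K\mid\langle A_ix,z-x\rangle<0\}$. These sets are convex and do not contain $x$. Pseudomonotonicity gives

$$(8)\qquad\langle A_iu,x-u\rangle>0\ \Longrightarrow\ u\in W_i(x),$$

and for fixed $u$ the premise is an open condition on $x$.

If $z\in W_I(x)$, then by hemicontinuity the points $u\in\,]x,z]$ near $x$ satisfy this premise for all $i\in I$. So hypothesis (i) of Lemma 2 holds. Hypothesis (ii) holds at every $x\notin E$, exactly as in case (b) of Theorem 1. Lemma 2 and Brouwer's theorem again show that $E\ne\emptyset$.

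Suppose that $E$ is disconnected. Then it is covered by disjoint open sets $U_1,U_2$ containing points $p_1,p_2\in E$, respectively. Put $\Sigma:=K\setminus(U_1\cup U_2)$ and $C:=\{p_1,p_2\}$.

Fix $p\in C$ and a convex neighbourhood $V_p$ of $p$ in $K$ that misses $\Sigma$. For $x\in\Sigma$ let

$$J(x):=\{i\mid\langle A_ip,x-p\rangle\ge0\}.$$

This set is nonempty, since $p\in E$. Choose $u_x\in\,]p,x[\,\cap V_p$. Strict pseudomonotonicity gives $\langle A_iu_x,x-u_x\rangle>0$ for all $i\in J(x)$. By (8), $x$ has an open neighbourhood $O_x$ in $\Sigma$ such that

$$J(x')\subseteq J(x),\qquad u_x\in W_{J(x)}(x'),\qquad\forall x'\in O_x.$$

Take a finite partition of unity $(\beta_k)$ with $\operatorname{supp}\beta_k\subseteq O_{x_k}$, and define

$$s(x,p):=\sum_k\beta_k(x)u_{x_k}\in V_p.$$

Let $(x,p)$ belong to $G_i$ if $i\in J(x_k)$ for every $k$ with $x\in\operatorname{supp}\beta_k$. Carry this out for both points $p\in C$. The sets $G_i$ are open, because the supports are closed. They cover $\Sigma\times C$, because $(x,p)\in G_i$ for every $i\in J(x)$. By convexity, $s(x,p)\in W_i(x)$ on $G_i$.

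Lemma 2 now deforms $s(x,p)$, without meeting $x$, into a point $y(x)$ that does not depend on $p$. Precede this homotopy by the segment from $p$ to $s(x,p)$, which lies in $V_p$ and so avoids $x$ as well. By Lemma 3 a path joins $p_1$ to $p_2$ in $U_1\cup U_2$, a contradiction. □
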